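# Surfing with Few Measurements: The Global Minimizer Moves by Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

Surfing (Song, Fan and Lafferty, 2019) minimizes $\frac12\|AG(x)-Ay\|^2$ over the input of a ReLU generator by following the minimizer through the checkpoints of training. Its guarantee assumes that the global minimizer is unique and moves continuously. We show that, for a broad class of flows, this assumption requires about as many Gaussian measurements $m$ as the last hidden layer has neurons $N$. The class includes every well-conditioned Lipschitz training path of the output layer over Gaussian hidden layers, at any fixed depth and in any latent dimension. For scales $\rho$ down to about $1/N$, the minimizers met during training can be covered by about $\sqrt{m/\rho}$ balls of radius $\rho$, whereas a curve needs $1/\rho$. The minimizer can therefore travel a constant distance only if it makes a jump of length about $1/m$, which switches about $N/m$ neurons at once. An example whose uncompressed objective is convex matches these bounds up to powers of the latent dimension and of $\log N$. The proof rests on an isolation lemma for ReLU networks.

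## 1 Introduction

A generative network $G:\mathbb R^k\to\mathbb R^n$ can serve as a prior in compressed sensing. One observes $Ay$, where $A\in\mathbb R^{m\times n}$ has independent $N(0,1/m)$ entries, and minimizes
$$f(x)=\tfrac12\|AG(x)-Ay\|^2 .$$
For a ReLU network with hidden widths $n_1,\dots,n_d$, a number of measurements of order
$$H=k\log(3n_1\cdots n_d)$$
is statistically sufficient (Bora et al., 2017; Hand and Voroninski, 2019). The widths enter only through their logarithms. The remaining difficulty is that $f$ is not convex.

Song, Fan and Lafferty (2019) address this difficulty with the history of training. They minimize the objective at each checkpoint in turn, starting from the previous solution. They prove that a projected-gradient version of this procedure finds the global minimizer at every checkpoint, provided that the minimizer is unique and Lipschitz in training time. We call this the *continuity assumption*. Their tracking theorem places no explicit condition on $m$.

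This paper determines how many measurements the continuity assumption costs when training acts mainly on the output layer. Write $N=n_d$. Suppose that $m$ is at least a large multiple of $H$ and that training moves the minimizer by a constant distance. Omitting constants, and with the ranges of validity given below, the results are as follows.

| Quantity | Every flow in the class | One explicit flow |
|---|---|---|
| Balls of radius $\rho$ covering the minimizers | at most $H^{3/2}\sqrt{m/\rho}$ | at least $H^{-1}\sqrt{m/\rho}$ |
| Longest jump | at least $H^{-3}/m$ | at most $H^{3/2}/m$ |
| Measurements for continuity | $H^{-4}N$ are needed | $HN$ suffice |
| Neurons searched in one surfing step | $H^{-3}N/m$ are needed | $H^{2}N/m$ suffice |

So for wide networks the continuity assumption fails in the compressed sensing regime, and adding checkpoints does not help. The explicit flow satisfies the assumption when $A=I$, so its jumps are caused by compression alone.

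The reason is the following. About $N\rho$ neurons are inactive at the minimizer but within $\rho$ of becoming active. Their normalized sum vanishes at the minimizer and has size $\rho^{3/2}$ at distance $\rho$. A small shear of $A$, which barely changes its distribution, raises the objective by about $m^{-1/2}$ times this sum. It follows that the minimizer typically beats all points at distance $\rho$ by $\rho^{3/2}/\sqrt m$. For $\rho\ll1/m$ this is much more than the margin $\rho^2$ of a smooth minimum. The minimizer therefore sticks, and has to make up the distance by jumping.

## 2 Background and Previous Results

We use the networks of Song, Fan and Lafferty (2019),
$$G(x)=Vh(x),\qquad h(x)=\sigma(W_d\cdots\sigma(W_1x+b_1)\cdots+b_d)\in\mathbb R^N,$$
where $\sigma$ is the ReLU. Let $z_j(x)$ be $\sqrt N$ times the pre-activation of neuron $j$ in the last hidden layer, so that $h_j=\sigma(z_j)/\sqrt N$.

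Projected-gradient surfing has a time step $\delta$ and a slack $\tau$. At checkpoint $t$ it forms the set $S_t$ of neurons whose pre-activation at the previous iterate $x_{t-1}$ has absolute value at most $\tau$. It minimizes the objective over every linear piece whose signs agree with those of $x_{t-1}$ outside $S_t$, and takes the best point as $x_t$. Theorem 3.3 of that paper shows that, under the continuity assumption and with bounded weights, every $x_t$ is a global minimizer once $\delta$ is small. Its Section 6 argues heuristically that $\tau$ can be chosen with $|S_t|\le dk$.

Later work has improved the guarantees for a single random network. Daskalakis, Rohatgi and Zampetakis (2020) reduce the required expansion between layers to a constant, and Cocola (2022) allows contractive layers. Hanin and Rolnick (2019) and Özkan and Hirsch (2026) study the density of kinks in random networks. Kainen, Kůrková and Vogt (1999) show qualitatively that best approximation by neural networks cannot depend continuously on the target. We know of no earlier result on how the path of the latent minimizer depends on $m$.

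Two older ideas underlie our work. The first comes from the Burgers equation with Brownian initial velocity. Following She, Aurell and Frisch (1992), Sinai (1992) showed that the minimizers of a parabola plus an integrated Brownian motion, under all linear tilts, form a set of dimension $1/2$. Molchan (2016) treats fractional Brownian motion. These results are one-dimensional. We obtain the same exponent for finite networks in every latent dimension, by a different argument.

The second is the isolation lemma of Mulmuley, Vazirani and Vazirani (1987), together with the winner gap of Beier and Vöcking (2006). Ta-Shma (2015) proves the isolation lemma by an injection that changes the weights in favor of the current minimizer. Our shear is a Gaussian version of that idea, built from the nearly active neurons.

We use three standard facts. Call a set *thin* if it lies in a union of $e^{CH}$ subspaces of dimension at most $Ck$, for a constant $C$.

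**(F1)** For $r\le M$, the singular values of an $M\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt M$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Let $\mathcal V$ be a fixed thin set and $m\ge CH$. A union bound over pairs of subspaces shows that, with $\varepsilon=C\sqrt{H/m}$ and with probability at least $1-e^{-H}$,
$$|\langle Aa,Ab\rangle-\langle a,b\rangle|\le\varepsilon\|a\|\|b\|\qquad(a,b\in\mathcal V).\tag{2.1}$$

**(F2)** Given the activation pattern of the earlier layers, the pre-activations of layer $i$ are affine in $x$. By Sauer's lemma they have at most $(n_i+1)^{k+1}$ on/off patterns. The network therefore has at most $e^{CH}$ patterns. In particular, the linear combinations of any three vectors $(h(x),1)$ form a thin set, and the same holds at every layer. For fixed $\rho$, the same count gives at most $e^{CH}$ different sets
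$$J_\rho(x)=\{j:-\rho\le z_j(x)\le0\}.$$

**(F3)** Let $g_1,\dots,g_M$ be i.i.d. with law $P$. Let $\mathcal C$ be a class of sets that picks out at most $e^{CH}$ subsets of any $2M$ points. With probability at least $1-e^{-H}$, every $E\in\mathcal C$ satisfies
$$\tfrac12MP(E)-C'H\le\#\{j:g_j\in E\}\le2MP(E)+C'H .$$
This follows from the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1).

## 3 Theoretical Results

Consider a flow $G_s=V(s)h_s$, $s\in[0,1]$, fixed independently of $A$. We also allow the target $y(s)$ to move. Put
$$r_s(x)=G_s(x)-y(s),\qquad f_s(x)=\tfrac12\|Ar_s(x)\|^2 .$$
Fix $K,R\ge1$, and let
$$X=\{x:\|x\|\le R\},\qquad \rho_0=KH/N .$$
Constants $C,c>0$ depend only on $d,K,R$ and may change between occurrences.

The first assumption says that the kinks of the last hidden layer are evenly spread.

**Assumption 3.1.** *At each time $s$, for all $x,x'\in X$ and $\rho\in[\rho_0,1]$:*

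1. *$\|h(x)\|\le K$ and $\|z(x)-z(x')\|\le K\sqrt N\|x-x'\|$.*
2. *$|J_\rho(x)|\le KN\rho$.*
3. *If $\|x-x'\|\ge\rho$, at least $N\rho/K$ indices $j\in J_\rho(x)$ have $z_j(x')\ge\|x-x'\|/K$.*
4. *For any two or three points of $X$ at mutual distances at least $\rho$, some $z_j$ is at least $\rho/K$ at one of them and at most $-\rho/K$ at the others.*

The second says that the output layer is well conditioned, that it cannot yet represent the target, and that the updates are regular functions of the input.

**Assumption 3.2.** *The singular values of $B(s)=(V(s),\,-y(s))\in\mathbb R^{n\times(N+1)}$, where $n>N$, lie in $[1/K,K]$. For some $\beta\ge0$ and all $s,s'\in[0,1]$ and $x,x'\in X$,*
$$\|r_s(x)-r_{s'}(x)\|\le K|s-s'|,$$
$$\|(r_s-r_{s'})(x)-(r_s-r_{s'})(x')\|\le K|s-s'|\,(\|x-x'\|+\beta).$$

After enlarging $K$, both inequalities hold if $B$ is Lipschitz in operator norm and $\|h_s(x)-h_{s'}(x)\|\le\beta|s-s'|$ with $\beta\le1$. The main case is $\beta=0$, where only the output layer is trained. Section 4 verifies the assumptions for Gaussian hidden layers and stochastic gradient descent.

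Let
$$\mathcal M=\bigcup_{s\in[0,1]}\operatorname*{argmin}_{x\in X}f_s(x).$$
This set contains every global minimizer that lies in $X$. Let $\mathcal N(\rho)$ be the least number of closed balls of radius $\rho$ that cover it.

**Theorem 3.3.** *Suppose Assumptions 3.1 and 3.2 hold and $m\ge CH$. Let $p\in(0,1)$ and $\max(\rho_0,\beta)\le\rho\le1$. With probability at least $1-p-Ce^{-H}$ over $A$,*
$$\mathcal N(\rho)\le\frac{C}{p}\,H^{3/2}\sqrt{\frac m\rho}.$$

The proof is in Section 5. It uses no convexity of the objective and no uniqueness of its minimizer.

**Corollary 3.4.** *Suppose Assumptions 3.1 and 3.2 hold and $m\ge CH$. For $p,D\in(0,1)$ put*
$$\rho_*=\frac{c\,p^2D^2}{H^3m},$$
*and suppose that $\rho_*\ge\max(2K^2\rho_0,\beta)$. When $\beta=0$, this condition reads $m\le c'p^2D^2N/H^4$. With probability at least $1-p-Ce^{-H}$, every sequence $x_0,\dots,x_T\in\mathcal M$ with $\|x_T-x_0\|\ge D$ has a step longer than $\rho_*$. In particular, no continuous path in $\mathcal M$ joins two points at distance $D$ or more.*

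*Proof.* Cover $\mathcal M$ by $\mathcal N(\rho_*)$ balls, and join two centers if they are within $3\rho_*$. A sequence with steps at most $\rho_*$ gives a walk in this graph. Removing its loops shows that
$$\|x_T-x_0\|\le3\rho_*\mathcal N(\rho_*)\le Cp^{-1}H^{3/2}\sqrt{m\rho_*}<D$$
when $c$ is small. A continuous path can be sampled with arbitrarily short steps. ∎

Theorem 3.1 of Song, Fan and Lafferty places the initial minimizer near the origin. When both results apply, a continuous minimizer stays within $D$ of that starting point, so it cannot reach a latent code farther away.

The corollary also applies to flows in which all layers are trained freely. Hold fixed any one checkpoint that satisfies Assumption 3.1, and move the target along a Lipschitz curve on which $B$ is well conditioned. Then $\beta=0$. If every target on the curve had a unique minimizer over $X$, compactness would make that minimizer continuous. So if the minimizers at the two ends are $D$ apart, uniqueness fails for some target on the curve.

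## 4 Examples

**Proposition 4.1.** *Let $W_i$ and $b_i$ have independent $N(0,1/n_i)$ entries, with $CH\le n_1\le\dots\le n_d$. With probability at least $1-Ce^{-H}$, Assumption 3.1 holds with $K=K(d,R)$. Moreover, for all $x,x'\in X$ and $\alpha>0$,*
$$\|h(x)-h(x')\|\ge c\|x-x'\|,\tag{4.1}$$
$$\#\{j:z_j(x)z_j(x')<0\}\le C(N\|x-x'\|+H),\qquad\#\{j:|z_j(x)|\le\alpha\}\le2N\alpha+CH.\tag{4.2}$$

*Proof.* In this proof the constants depend only on $d$ and $R$. By (F1), every matrix $(W_i,b_i)$ has norm at most 4. This gives item 1 and bounds all layer outputs on $X$.

We prove (4.1) layer by layer. Condition on the layers before layer $i$, and let $\xi,\xi'$ be their outputs at $x\ne x'$. By induction, $\Delta=\|\xi-\xi'\|\ge c_0\|x-x'\|$. The rows $g$ of $\sqrt{n_i}(W_i,b_i)$ are standard Gaussian. Write
$$Z=\langle g,(\xi,1)\rangle,\qquad Z'=\langle g,(\xi',1)\rangle=Z+\Delta Y.$$
Then $Y$ is standard normal and $\operatorname{Var}Z\le C$. The bias coordinate gives $\operatorname{Var}(Z\mid Y)\ge1$. Hence the density of $(Z,Y)$ is bounded below on bounded sets, uniformly in $x,x'$.

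Every event below is a Boolean combination of at most six affine half-spaces in $g$, with normals in the thin set of (F2). By Sauer's lemma, (F3) applies to all of them simultaneously.

Since $P(Z\ge0,\,Y\ge1)\ge c$, at least $cn_i$ neurons change their output by at least $\Delta/\sqrt{n_i}$. This completes the induction.

Now take $i=d$. The bounds $P(ZZ'<0)\le P(|Z|\le\Delta|Y|)\le C\Delta$ and $P(|Z|\le\alpha)\le\alpha$ give (4.2). Since $N\rho\ge KH$, they also give item 2 for large $K$.

If $\|x-x'\|\ge\rho$, the event $\{-\rho\le Z\le0,\ Y\ge2/c_0\}$ has probability at least $c_1\rho$ and implies $Z'\ge\|x-x'\|$. This gives item 3.

The same event shows that, for the points in item 4, the signs are not all equal with probability at least $c_1\rho$. Requiring all values to have modulus at least $\rho/K$ removes probability at most $3\rho/K$. By the symmetry $g\mapsto-g$, exactly one value is positive on at least half of the remaining probability. For large $K$, (F3) supplies such a neuron. ∎

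**Proposition 4.2.** *Fix hidden layers with $\|h\|\le K$ on $X$. Let $n\ge8N$, and let $V_0$ have independent $N(0,1/n)$ entries. Suppose that a unit target $y$ and training signals $y^{(t)}$ of norm at most 1 lie in a fixed subspace of dimension at most $n/2$. For arbitrary codes $x^{(t)}\in X$, let*
$$V_{t+1}=V_t-\gamma_t\big(V_th(x^{(t)})-y^{(t)}\big)h(x^{(t)})^\top,\qquad0<\gamma_t\le\frac1{2K^2},\qquad\sum_t\gamma_t=\bar\gamma .$$
*Interpolate linearly, giving step $t$ duration $\gamma_t/\bar\gamma$. With probability at least $1-Ce^{-cn}$, Assumption 3.2 holds with $\beta=0$ and a constant depending only on $K$ and $\bar\gamma$.*

*Proof.* Let $\Pi$ project onto the orthogonal complement of the subspace. By (F1), $\|V_0\|\le2$ and the least singular value of $\Pi V_0$ is at least $1/4$. Each step satisfies
$$\Pi V_{t+1}=\Pi V_t(I-\gamma_thh^\top),\qquad\|V_{t+1}\|\le\|V_t\|+\gamma_tK,$$
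and so does each partial step. Hence $\|V(s)\|\le2+K\bar\gamma$, the path is Lipschitz, and the least singular value of $\Pi V(s)$ is at least $e^{-2K^2\bar\gamma}/4$.

If $w=V(s)a-by$, applying $\Pi$ bounds $\|a\|$ by a multiple of $\|w\|$. Then $|b|\le\|w\|+\|V(s)\|\|a\|$. So $B(s)$ is well conditioned. ∎

We next give the flow that matches the general bounds. Take $d=1$ and a fixed Gaussian hidden layer, and let $a_j=\nabla z_j\sim N(0,I_k)$. Define $q=q(s)\in\mathbb R^N$, the output layer and the target by
$$q_j(s)=\frac{1+s\,\mathbf 1\{a_{j1}>0\}}{4\sqrt N},\qquad V(s)=\begin{pmatrix}(I-qq^\top)^{1/2}\\-q^\top\end{pmatrix},\qquad y=e_{N+1}.$$
Zero rows may be appended to make $n$ as large as desired. We have $\|q\|\le1/2$ and
$$B^\top B=\begin{pmatrix}I&q\\q^\top&1\end{pmatrix}.\tag{4.3}$$
For $A=I$ the objective is $\frac12\|h\|^2+\langle q,h\rangle+\frac12$, which is convex in $x$.

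**Theorem 4.3.** *Let $N\ge CH$, and let $A$ be the identity or Gaussian with $m\ge CH$. With probability at least $1-Ce^{-H}$, this flow satisfies Assumptions 3.1 and 3.2 with $\beta=0$ and absolute constants $K,R$, and all its global minimizers lie in $X$. Moreover, the following hold for any minimizers $x$ of $f_s$ and $x'$ of $f_{s'}$.*

*(a) If $s=0$ and $s'=1$, then $\|x-x'\|\ge c$.*

*(b) If $A=I$ or $m\ge CHN$, then $\|x-x'\|\le C|s-s'|$. Thus the continuity assumption holds.*

*(c) For Gaussian $A$, $\|x-x'\|\le C(|s-s'|+H^{3/2}/m)$.*

*(d) For Gaussian $A$ and $\rho_0\le\rho\le1/m$, $\mathcal N(\rho)\ge cH^{-1}\sqrt{m/\rho}$.*

*Proof.* Write $\tilde h=(h,1)$, and let $\mathcal U$ be the thin set of linear combinations of three vectors $\tilde h(x)$. The identity
$$(I-qq^\top)^{1/2}=I-\frac{qq^\top}{1+\sqrt{1-\|q\|^2}}$$
shows that $B$ is Lipschitz. It also shows that $B(s)-B(0)$ has range in a fixed space of dimension at most three. So the vectors $B(s)w$ and $(B(s)-B(s'))w$, over all $s,s'$ and $w\in\mathcal U$, form a thin set. By (2.1), the form $\Xi_s(w,w')=w^\top B(s)^\top(A^\top A-I)B(s)w'$ satisfies
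$$|\Xi_s(w,w')|\le C\varepsilon\|w\|\|w'\|,\qquad|(\Xi_s-\Xi_{s'})(w,w')|\le C\varepsilon|s-s'|\|w\|\|w'\|\tag{4.4}$$
on $\mathcal U$. Here $\varepsilon=C\sqrt{H/m}$ is small, and we take $\varepsilon=0$ when $A=I$.

By (F3), for every $x\in\mathbb R^k$ at least $cN$ neurons have $z_j(x)\ge\|x\|$. Thus $f_s(x)\ge c\|x\|^2$, while $f_s(0)\le C$, with absolute constants. Choose $R$ so that all minimizers have norm at most $R-2$. Proposition 4.1 and (4.3) now give both assumptions. A union bound also gives $\max_j\|a_j\|\le C\sqrt H$.

*Drift.* For $s<s'$ let $F=f_{s'}-f_s$. By (4.3) and (4.4), $F$ equals
$$\frac{s'-s}{4N}\sum_{j:\,a_{j1}>0}\sigma(z_j(x))$$
plus a function that is $C\varepsilon(s'-s)$-Lipschitz on $X$. Hence $F$ is $C(s'-s)$-Lipschitz on $X$. Every summand is nondecreasing in the first coordinate. By (F3), at each point of $X$ at least $cN$ neurons have $z_j\ge0$ and $a_{j1}\ge1$. So for $\rho>0$ and both points in $X$,
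$$F(x)-F(x-\rho e_1)\ge c(s'-s)\rho.\tag{4.5}$$

*Second differences.* For $x\pm v\in X$ let
$$Q_s(x,v)=f_s(x+v)+f_s(x-v)-2f_s(x),\qquad w=\tfrac12\big(h(x+v)+h(x-v)\big)-h(x).$$
Then $w_j=(|a_j^\top v|-|z_j(x)|)_+/(2\sqrt N)$. In particular $w\ge0$, $\|w\|\le C\|v\|$ and $\|w\|_\infty\le C\sqrt{H/N}\|v\|$. Expanding the squares and using (4.3) and (4.4) gives
$$Q_s(x,v)=\tfrac14\big\|AV(s)\big(h(x+v)-h(x-v)\big)\big\|^2+\langle w,\,2h(x)+w+2q\rangle+O(\varepsilon\|w\|).\tag{4.6}$$
By (4.1) and (4.4), the first term lies between $c\|v\|^2$ and $C\|v\|^2$.

*Proof of (b) and (c).* Since $q_j\ge1/(4\sqrt N)$,
$$Q_s(x,v)\ge c\|v\|^2+\frac{\|w\|_1}{2\sqrt N}-C\varepsilon\|w\|.$$
In case (b), the last two terms have nonnegative sum. In general, use $\|w\|^2\le\|w\|_1\|w\|_\infty$ and minimize over the value of $\|w\|_1$. This bounds their sum below by $-C\varepsilon^2\sqrt H\|v\|$. Hence
$$Q_s(x,v)\ge c\|v\|^2-C\omega\|v\|,$$
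with $\omega=0$ in (b) and $\omega=H^{3/2}/m$ in (c).

Let $\bar x$ be the midpoint of the minimizers $x,x'$, and let $v=(x-x')/2$. Optimality gives $f_s(x)\le f_s(\bar x)$ and $f_{s'}(x')\le f_{s'}(\bar x)$. The Lipschitz bound on $F$ then gives $Q_s(\bar x,v)\le C|s-s'|\|v\|$. Both claims follow.

*Proof of (a) and (d).* Let $\rho\in[\rho_0,1]$ and $\|v\|\le2\rho$. By (4.2), $w$ has at most $CN\rho$ nonzero entries. Therefore
$$\langle w,q\rangle\le C\sqrt\rho\,\|w\|,\qquad\|w\|\le C\rho\min(1,\sqrt{H\rho}).$$
On the support of $w$ we have $h_j(x)\le|a_j^\top v|/\sqrt N$, so $\langle w,2h(x)+w\rangle\le C\rho^2$. Thus (4.6) gives
$$Q_s(x,v)\le C\rho^2+C\rho(\sqrt\rho+\varepsilon)\min(1,\sqrt{H\rho}).$$

Suppose that $s<s'$ and that the minimizers satisfy $\|x-x'\|\le\rho$. Put $x''=x'-\rho e_1$. Optimality of $x$, optimality of $x'$ and (4.5) give, in that order,
$$Q_s(x,x''-x)\ge f_s(x'')-f_s(x')\ge F(x')-F(x'')\ge c(s'-s)\rho.$$
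Consequently
$$s'-s\le C\rho+C(\sqrt\rho+\varepsilon)\min(1,\sqrt{H\rho}).$$
For a small constant $\rho$ the right side is below 1, which proves (a). For Gaussian $A$ and $\rho\le2/m$ it is at most $CH\sqrt{\rho/m}$. So the times at which a given ball of radius $\rho\le1/m$ contains a minimizer have diameter at most $CH\sqrt{\rho/m}$. This proves (d). ∎

## 5 Proof of Theorem 3.3

Fix $\rho$. Cover $X$ by compact cells contained in $X$, each of diameter at most $\rho/(2K^2\sqrt N)$. On a cell, each $z_j$ varies by at most $\rho/(2K)$. Since $\rho\ge1/N$, the number $M$ of cells can be taken to satisfy
$$M^3HN\rho^{-2}\le e^{C_0H}.$$
As $\mathcal N(\rho)\le M$, we may assume $m\le M^2$. Let $l_*$ be the least integer with $2^{l_*}\ge me^{(C_0+1)H}$, so that $l_*\le CH$. The *grid times* are the multiples of $2^{-l_*}$ in $[0,1]$.

At a grid time $s$, let $\mathcal J$ consist of the singletons and the sets $J_\rho(x)$, $x\in X$. These sets are nonempty by item 3 of Assumption 3.1. Dropping $s$ from the notation, define
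$$u=B(B^\top B)^{-1}e_{N+1},\qquad v_J=|J|^{-1/2}B(B^\top B)^{-1}\sum_{j\in J}e_j\quad(J\in\mathcal J).$$
These vectors have norm at most $K$. Since $r(x)=B\,(h(x),1)$,
$$\langle u,r(x)\rangle=1,\qquad\langle v_J,r(x)\rangle=\psi_J(x):=|J|^{-1/2}\sum_{j\in J}h_j(x)\ge0.\tag{5.1}$$

Let $\mathcal V$ consist of all vectors $r(x)$, $r(x)-r(x')$, $u$ and $v_J$, over all grid times. By (F2) it is thin. Take $\varepsilon=C_1\sqrt{H/m}$ from (F1), and let $\mathcal G_i$ be the set of matrices satisfying (2.1) on $\mathcal V$ with $i\varepsilon$ in place of $\varepsilon$. Then $\mathbb P(\mathcal G_1)\ge1-e^{-H}$. The hypothesis $m\ge CH$ makes $\varepsilon$ as small as we need.

Until Lemma 5.5, the grid time is fixed. Define the shears
$$T^J_tA=A\exp(t\,uv_J^\top),$$
which form a group in $t$. Put $t_0=c_1/\sqrt{mH}$, where $c_1$ is a sufficiently small constant.

**Lemma 5.1.** *Let $J\in\mathcal J$, $0\le t\le t_0$, $i\in\{1,2\}$ and $A\in\mathcal G_i$.*

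*(a) $T_t^JA\in\mathcal G_{i+1}$.*

*(b) For $x\in X$, replacing $A$ by $T_t^JA$ raises $f(x)$ by at least $t\psi_J(x)/4$. It leaves $f(x)$ unchanged if $\psi_J(x)=0$.*

*(c) $\mathbb P(T_t^J\mathcal E)\ge\frac12\mathbb P(\mathcal E)$ for every Borel set $\mathcal E\subset\mathcal G_2$.*

*Proof.* Put $v=v_J$, $\kappa=\langle u,v\rangle$ and $\varphi=\int_0^te^{\kappa t'}dt'=t+O(t^2)$. Then
$$T_t^JA=A+\varphi\,(Au)v^\top .$$
For $a\in\mathcal V$, the vector $Aa$ changes by at most $Ct\|a\|$. Since $Ct_0\le\varepsilon$ for small $c_1$, this gives (a).

By (5.1), the change in $f(x)$ is
$$\varphi\,\psi_J(x)\langle Au,Ar(x)\rangle+\tfrac12\varphi^2\psi_J(x)^2\|Au\|^2 .$$
Here $\varphi\ge t/2$ and $\langle Au,Ar(x)\rangle\ge1-C\varepsilon\ge1/2$, which gives (b).

The density of $A$ is proportional to $\exp(-m\|A\|_F^2/2)$, and $T_t^J$ is linear with determinant $e^{m\kappa t}$. Thus $\mathbb P(T_t^J\mathcal E)=\mathbb E[\mathbf 1_{\mathcal E}e^{\Lambda}]$, where
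$$\Lambda=m\kappa t-m\varphi\langle Au,Av\rangle-\tfrac m2\varphi^2\|Au\|^2\|v\|^2 .$$
On $\mathcal G_2$ we have $\langle Au,Av\rangle=\kappa+O(\varepsilon)$. Hence
$$\Lambda\ge-Cm(\varepsilon t_0+t_0^2)=-C(C_1c_1+c_1^2/H)\ge-\log2,$$
which gives (c). ∎

The next lemma allows the shear to depend on $A$, provided that it can be recovered from the sheared matrix.

**Lemma 5.2.** *Let $i\in\{1,2\}$ and $\lambda,\eta>0$. Let $\mathcal F$ be a Borel set of matrices, and let $J:\mathcal F\to\mathcal J$ and $\Gamma:\mathcal F\to\mathbb R$ be Borel maps. Suppose that for all $A\in\mathcal F\cap\mathcal G_i$ and $t\in[0,t_0]$, the matrix $A_t=T_t^{J(A)}A$ satisfies*
$$A_t\in\mathcal F,\qquad J(A_t)=J(A),\qquad\Gamma(A_t)\ge\Gamma(A)+\lambda t .$$
*Then*
$$\mathbb P\big(\mathcal F\cap\mathcal G_i\cap\{|\Gamma|\le\eta\}\big)\le\frac{6\eta}{\lambda t_0}\,\mathbb P(\mathcal F\cap\mathcal G_{i+1}).$$

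*Proof.* Let $\mathcal E$ be the event on the left, and split it into sets $\mathcal E_J$ according to $J(A)$. Let $t$ range over the multiples of $3\eta/\lambda$ in $[0,t_0]$. There are at least $\lambda t_0/(3\eta)$ of them.

The sets $T_t^J\mathcal E_J$ are pairwise disjoint. Indeed, suppose $T_t^JA=T_{t'}^{J'}A'$ with $A\in\mathcal E_J$ and $A'\in\mathcal E_{J'}$. Applying the map $J(\cdot)$ gives $J=J'$. If $t>t'$, then $A'=T^J_{t-t'}A$, so $\Gamma(A')\ge\Gamma(A)+3\eta$. This is impossible on $\mathcal E$.

All these sets lie in $\mathcal F\cap\mathcal G_{i+1}$. By Lemma 5.1(c), their probabilities sum to at least $\lambda t_0\mathbb P(\mathcal E)/(6\eta)$. ∎

Let $x_s$ be the lexicographically first minimizer of $f_s$ over $X$. Define its margin by
$$\Gamma_s=\min\left\{\frac{f_s(x)-f_s(x_s)}{\|x-x_s\|}:\ x\in X,\ \|x-x_s\|\ge\rho\right\}\ge0 .$$

**Lemma 5.3 (Isolation).** *For every grid time $s$ and $\eta>0$,*
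$$\mathbb P(\mathcal G_1\cap\{\Gamma_s\le\eta\})\le C\eta\sqrt{mH/\rho}.$$

*Proof.* Apply Lemma 5.2 with $\mathcal F$ the whole space and $J(A)=J_\rho(x_s)$. These neurons are inactive at $x_s$, so $\psi_J(x_s)=0$. By Lemma 5.1(b), the shear fixes $f(x_s)$ and does not lower $f$ anywhere on $X$. The new set of minimizers is therefore a subset of the old one that contains $x_s$. So $x_s$ and $J$ are unchanged.

If $\|x-x_s\|\ge\rho$, items 2 and 3 of Assumption 3.1 give
$$\psi_J(x)\ge\frac1{\sqrt{KN\rho}}\cdot\frac{N\rho}K\cdot\frac{\|x-x_s\|}{K\sqrt N}=K^{-5/2}\sqrt\rho\,\|x-x_s\|.$$
Thus Lemma 5.2 applies with $\lambda=K^{-5/2}\sqrt\rho/4$. ∎

We must also rule out the minimizer sweeping through many points in a very short time.

**Lemma 5.4.** *Fix a grid time $s$ and $\eta>0$. The probability that $\mathcal G_1$ holds and that three points of $X$ at mutual distances at least $\rho$ all satisfy $f_s\le\min_Xf_s+\eta$ is at most $Ce^{C_0H}m\eta^2$.*

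*Proof.* Fix three cells that contain, respectively, three points at mutual distances at least $\rho$. Apply item 4 of Assumption 3.1 to these points, and then to the remaining pair. We can thus label the cells $P_1,P_2,P_3$ and choose $j,j'$, independently of $A$, so that

- $z_j\ge\rho/(2K)$ on $P_3$ and $z_j\le0$ on $P_1\cup P_2$;
- $z_{j'}\ge\rho/(2K)$ on $P_2$ and $z_{j'}\le0$ on $P_1$.

Let $E_l=\min_{P_l}f_s$. If each cell contains a point within $\eta$ of the minimum value, then $|E_2-E_1|\le\eta$ and $|E_3-E_1|\le\eta$.

Put $\lambda=\rho/(8K\sqrt N)$. The shear for $\{j\}$ fixes $E_1$ and $E_2$ and raises $E_3$ by at least $\lambda t$. Apply Lemma 5.2 with $i=1$, $J=\{j\}$, $\mathcal F=\{|E_2-E_1|\le\eta\}$ and $\Gamma=E_3-E_1$. Then bound $\mathbb P(\mathcal F\cap\mathcal G_2)$ by applying it on the whole space with $i=2$, $J=\{j'\}$ and $\Gamma=E_2-E_1$. The probability for these three cells is at most
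$$\Big(\frac{6\eta}{\lambda t_0}\Big)^2\le C\eta^2mHN\rho^{-2}.$$
There are at most $M^3$ triples of cells. ∎

**Lemma 5.5.** *With probability at least $1-3e^{-H}$, the event $\mathcal G_1$ holds together with the following. For every dyadic interval $I=[a,a+2^{-l}]$ with $l\le l_*$, all $s\in I$ and all $x,x'\in X$,*
$$|(f_s-f_a)(x)-(f_s-f_a)(x')|\le C_2\,2^{-l}(\|x-x'\|+\beta).\tag{5.2}$$

*Proof.* Consider a dyadic interval $[a',b']$ of any level $l'\ge0$. By (F2), the vectors $(r_{b'}-r_{a'})(x)$ and their pairwise differences form a thin set. By (F1), except with probability $4^{-l'}e^{-H}$, the matrix $A$ expands all of them by a factor at most $1+C\sqrt{(H+l')/m}$. These failure probabilities sum to $2e^{-H}$ over all dyadic intervals.

The binary expansion of $s$ splits $[a,s)$ into dyadic intervals of distinct levels $l'\ge l$. Since $l\le CH$ and $H\le m$,
$$\sum_{l'\ge l}2^{-l'}\Big(1+C\sqrt{(H+l')/m}\Big)\le C2^{-l}.$$
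Let $\Phi=A(r_s-r_a)$. Telescoping and Assumption 3.2 give
$$\|\Phi(x)\|\le C2^{-l},\qquad\|\Phi(x)-\Phi(x')\|\le C2^{-l}(\|x-x'\|+\beta).$$
On $\mathcal G_1$, the map $Ar_a$ is bounded by $C$ and is $C$-Lipschitz on $X$. The claim follows from $f_s-f_a=\langle\Phi,Ar_a\rangle+\frac12\|\Phi\|^2$. ∎

*Proof of Theorem 3.3.* Call a dyadic interval $[a,a+2^{-l}]$ with $l<l_*$ *bad* if $\Gamma_a\le2C_22^{-l}$. Let $Z$ be the number of bad intervals. By Lemma 5.3,
$$\mathbb E[Z\mathbf 1_{\mathcal G_1}]\le\sum_{l<l_*}2^l\cdot C2^{-l}\sqrt{mH/\rho}\le CH^{3/2}\sqrt{m/\rho}.\tag{5.3}$$
Starting from $[0,1]$, bisect bad intervals until every interval either is not bad or has level $l_*$. This leaves at most $1+Z$ intervals.

Work on the event of Lemma 5.5. Let $I=[a,a+2^{-l}]$ be one of these intervals, and let $x$ minimize $f_s$ over $X$ for some $s\in I$. Since $f_s(x)\le f_s(x_a)$, (5.2) gives
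$$f_a(x)-f_a(x_a)\le C_22^{-l}(\|x-x_a\|+\beta).\tag{5.4}$$

Suppose $l<l_*$. If $\|x-x_a\|\ge\rho$, then (5.4) and $\beta\le\rho$ would make $I$ bad. So one ball of radius $\rho$ covers all minimizers during $I$.

Suppose $l=l_*$. By (5.4), every minimizer during $I$ has $f_a$-value within $C2^{-l_*}$ of the minimum. By Lemma 5.4 and a union bound, except with probability
$$2^{l_*}\cdot Ce^{C_0H}m\,4^{-l_*}\le Ce^{-H},$$
no such interval has three minimizers at mutual distances at least $\rho$. Two balls of radius $\rho$ then cover its minimizers.

Hence $\mathcal N(\rho)\le2(1+Z)$, and Markov's inequality applied to (5.3) completes the proof. ∎

## 6 Comment on the Cost of Projected-Gradient Surfing

Projected-gradient surfing can follow a jump if its slack is large enough. The preceding results determine the size of the search this takes. As in the original analysis, each convex subproblem is assumed to be solved exactly.

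**Proposition 6.1.** *On the event of Corollary 3.4, consider any run, with any $\delta$ and $\tau$, whose iterates are global minimizers lying in $X$ and satisfy $\|x_T-x_0\|\ge D$. At some step,*
$$|S_t|\ge\frac{c\,p^2D^2}{H^3}\cdot\frac Nm .$$
*If $d=1$ and every $z_j$ is $\ell$-Lipschitz, with $\ell\ge1$, that step searches at least $\big(c\,p^2D^2N/(\ell H^4m)\big)^k$ pieces.*

*Proof.* Some step has length greater than $\rho_*$. By item 3 of Assumption 3.1, at least $N\rho_*/K$ neurons of the current network have $z_j(x_{t-1})\le0<z_j(x_t)$. All of them belong to $S_t$, which proves the first bound.

Put $\rho'=\rho_*/(2K^2)\ge\rho_0$. By item 2, at most half of these neurons lie in $J_{\rho'}(x_{t-1})$. Hence $\tau\sqrt N>\rho'$. For $d=1$, every piece that meets the ball of radius $\rho'/\ell$ about $x_{t-1}$ is therefore searched. The intersection of this ball with $X$ contains a ball of half that radius. By item 4, each piece meets $X$ in a set of diameter at most $\rho_0$. Comparing volumes gives at least $(\rho'/(2\ell\rho_0))^k$ pieces. ∎

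For a Gaussian layer one can take $\ell=C\sqrt H$. The flow of Theorem 4.3 attains both bounds, with different powers of $H$.

**Proposition 6.2.** *On the event of Theorem 4.3, with $A$ Gaussian and $m\le N$, take $\delta\le H^{3/2}/m$ and $\tau=CH^2/(m\sqrt N)$. Started from a global minimizer, projected-gradient surfing returns a global minimizer at every checkpoint. Each step has $|S_t|\le CH^2N/m$ and searches at most $(CH^2N/m)^k$ pieces.*

*Proof.* By Theorem 4.3(c), minimizers at consecutive checkpoints are within $CH^{3/2}/m$ of each other. Each $z_j$ therefore differs between them by at most $CH^2/m$, and no neuron outside $S_t$ changes sign. So the next minimizer lies in a searched piece, and the first claim follows by induction. The bound on $|S_t|$ follows from (4.2). Finally, $|S_t|$ hyperplanes cut $\mathbb R^k$ into at most $(|S_t|+1)^k$ pieces. ∎

Thus a slack small enough to give $|S_t|\le dk$ is incompatible with exact tracking once $N/m$ exceeds a fixed power of $H$. For fixed $k$, the example needs $(N/m)^k$ pieces in some step, up to logarithmic factors, and that many suffice.

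## 7 Discussion

For the flows studied here, the continuity assumption requires a number of measurements proportional to the width, up to powers of $H$. Below that threshold, exact tracking trades measurements for search: $m\cdot\max_t|S_t|$ must be about $N$, and in the example this is enough. The lower bounds concern exact tracking, which is what the original guarantee asserts. They do not prevent surfing from finding a good approximate solution with few measurements.

The main restriction is the condition $\beta\le\rho_*$. For a single target, our theorem does not cover training in which all layers move at comparable speeds. Some restriction is necessary, since the flow $G_s(x)=G(x-se_1)$ carries its minimizers along continuously for every $A$. Whether ordinary training of all layers produces jumps of the same size for a typical target remains open, as do the exact powers of $H$ in the bounds.
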